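# Total Variation Approximation and the Exact Range of Asymptotic Normality of Curve Estimators for Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A scalar ergodic diffusion with continuous coefficients is observed up to time $t$. We show that on a compact interval the spatial increments of the square root of its local time, in natural scale, converge in total variation to Brownian motion. For a deterministic starting point the distance is asymptotic to an explicit multiple of $t^{-1/2}$. No moment or mixing condition is needed. If the invariant density is $m$ times continuously differentiable, we deduce a necessary and sufficient condition for the kernel estimator of its $m$-th derivative, centred at its stationary mean, to have the Gaussian limit found by Van Zanten (2000). For a self-normalized version we obtain a Gumbel limit for all bandwidths tending to zero, and a Berry–Esseen bound that improves as the bandwidth decreases.

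*2020 Mathematics Subject Classification:* 60J60, 60J55, 62G20, 62M05.

*Keywords and Phrases:* Ergodic diffusions, kernel estimators, local time, total variation, Lindeberg condition, confidence bands.

## 1 Introduction

Let $X$ be an ergodic solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

whose invariant law $\mu$ has density $f$ and distribution function $F$. Given the path up to time $t$, a kernel $K$ and a bandwidth $h$, the usual estimator of $f^{(m)}$ is

$$\hat f^{(m)}_{t,h}(x)=\frac1{th^{m+1}}\int_0^tK^{(m)}\Big(\frac{x-X_s}{h}\Big)\,ds .$$

For $m\ge1$, Van Zanten (2000, theorem 3.1) proved that its errors at finitely many points, multiplied by $(th_t^{2m-1})^{1/2}$, are asymptotically independent and normal. He assumed that $X$ is stationary, that $f\in C^{m+2}$, that $th_t^{2m+3}\to0$, and that the following two conditions hold:

$$C_1:\ \int\big(\sigma^2+|b|^{1+\varepsilon}+|x|^{1+\varepsilon}\big)\,d\mu<\infty\ \text{ for some }\varepsilon>0,\qquad C_2:\ \int\Big[\frac{F(1-F)}{\sigma f}\Big]^2d\mu<\infty .$$

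In this paper we determine exactly when that limit holds. We derive the answer from a much stronger Gaussian approximation, which applies to all points, kernels and bandwidths at once.

The closest later results are the following. For the empirical density $f_t$, Van der Vaart and Van Zanten (2005, theorem 2.6) showed that $C_2$ is necessary and sufficient for the Donsker theorem for $\sqrt t(f_t-f)$ on compact sets. Weak convergence in the uniform norm does not, however, determine the limit of the derivative estimators, which magnify increments over shrinking windows. Béthencourt (2021) found stable limits for fixed additive functionals under regular variation. For drifts that force exponential ergodicity, Aeckerle-Willems and Strauch (2018) obtained adaptive uniform rates, and Brutsche and Rohde (2022) found the weak limit of a multiscale statistic for the drift. Söhl and Trabs (2014) constructed confidence bands from low-frequency data. Under recurrence, Nadaraya–Watson drift estimators are known to satisfy pointwise limit theorems (Bandi and Phillips (2003)) and rate bounds (Loukianova and Loukianov (2008)). Dalalyan and Reiß (2006) proved Le Cam equivalence of ergodic diffusion models with Gaussian ones. That is a comparison of experiments, and it does not approximate the law of $f_t$ in total variation.

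We prove three results, for arbitrary ergodic diffusions with continuous coefficients and $\sigma>0$.

1. If $f\in C^m$, the centred estimator has Van Zanten's limit if and only if a truncated, Lindeberg-type form of $C_2$ holds. Condition $C_1$ and stationarity play no role.
2. On a compact interval $I$, the increments of $\sqrt{tf_t/f}$ converge in total variation to a time-changed Brownian motion, even if $C_2$ fails. For a deterministic starting point the distance is asymptotic to $\sqrt{A/(8\pi t)}$, where $A=\int_I(\sigma^2f)^{-1}dx$.
3. If $f\in C^m$, the studentized ratio $\hat f^{(m)}_{t,h}/\hat f_{t,h}$, centred at its smoothed target, obeys a Gumbel limit theorem for every $h_t\to0$. For a deterministic starting point, and after a deterministic variance correction $1+O(h)$, its law at a point is normal up to an error $O(\sqrt{h/t}+1/t)$. The usual error for $n$ independent observations has order $(nh)^{-1/2}$, which moves in the opposite direction with $h$.

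Informally, the explanation is that $f_t/f$ has a local shape and an overall level. The shape is produced by the motion inside $I$ and is always nearly Gaussian. The level depends on the time lost on excursions from $I$, so it feels the tails of $\mu$. It multiplies $\hat f^{(m)}_{t,h}$ and cancels in a ratio.

Our proofs start from the Ray–Knight theorems. Passing from inverse local times to exponential or fixed times is an idea found, for Brownian motion, in Biane and Yor (1988) and Leuridan (1998). Comparing square roots of local times with Gaussian fields at inverse local times is customary in the study of random walks (see Biskup (2025)). What we add is a likelihood comparison at a fixed time, in which the whole motion outside $I$ is carried by two independent subordinators.

Section 2 fixes the model. Section 3 states the theorems and applies them to the drift estimator of Banon (1978). The theorems are proved in section 4.

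## 2 Model assumptions

Let $b$ and $\sigma$ be continuous on an interval $(l,r)$, possibly unbounded, with $\sigma>0$. Fix $x_0\in(l,r)$ and put $s(x)=\exp(-2\int_{x_0}^xb/\sigma^2)$. Our only global assumption is positive recurrence:

$$\int_l^{x_0}s(x)\,dx=\int_{x_0}^rs(x)\,dx=\infty,\qquad D=\int_l^r\frac{dx}{\sigma^2(x)s(x)}<\infty . \tag{2.1}$$

Equation (1.1) then has a weak solution, unique in law, which stays in $(l,r)$ and has invariant density $f=1/(D\sigma^2s)$. The law of $X_0$ is arbitrary. The models of Van Zanten (2000) are included: if $D<\infty$ and the boundary is never reached, Feller's test gives the first half of (2.1).

We use a scale function $S$ with $S'=Ds=1/(\sigma^2f)$. It maps $(l,r)$ onto $\mathbb R$. The empirical density $f_t$ is the continuous density of the occupation measure $t^{-1}\int_0^t1\{X_u\in\cdot\}\,du$.

We write $T_x$ and $T_I$ for the hitting times of a point and of an interval. The classical formula $E_yT_x=2\int_x^y(1-F)\,dS$ for $y>x$, with its mirror image, gives

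$$E_yT_x\le2|S(y)-S(x)|,\qquad E_\mu T_x=2\int_l^xF^2\,dS+2\int_x^r(1-F)^2\,dS .$$

Hence $P(T_x>t/2)=O(1/t)$ if $X_0$ is deterministic, and also if $X$ is stationary and $C_2$ holds. In all cases this probability tends to zero.

## 3 Main results

In the statements about kernel estimators, $m\ge1$ is fixed and $f$ is $m$ times continuously differentiable. The kernel $K\in C^m(\mathbb R)$ is symmetric, vanishes outside $[-1,1]$ and has integral one. It may take negative values. We write $\hat f_{t,h}=\hat f^{(0)}_{t,h}$ and

$$\bar f_h(x)=\int K(v)f(x-hv)\,dv,\qquad \kappa=\|K^{(m-1)}\|_2,\qquad a_t=\sqrt{th_t^{2m-1}} .$$

Under stationarity, $\bar f_h^{(m)}$ is the mean of $\hat f^{(m)}_{t,h}$. Define

$$J(u)=\int\Big[\frac{F(1-F)}{\sigma f}\Big]^2\,1\{uF(1-F)>1\}\,d\mu .$$

This is finite for $u<\infty$, and $C_2$ says that $J$ is bounded. For numbers $c_t\ge0$ we consider the condition

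$$\mathrm L[c_t]:\qquad \frac{c_t^2}{t}\,J(kc_t)\to0\quad\text{as }t\to\infty,\text{ for every }k>0 .$$

**Theorem 3.1.** *Let $h_t\to0$, let $x_1,\dots,x_d\in(l,r)$ be distinct, and put $c_t=a_t\max_i|\bar f^{(m)}_{h_t}(x_i)|$. Let $\Sigma$ be the diagonal matrix with entries $\Sigma_i=4\kappa^2f(x_i)/\sigma^2(x_i)$. Then*

$$a_t\Big(\hat f^{(m)}_{t,h_t}(x_i)-\bar f^{(m)}_{h_t}(x_i)\Big)_{i\le d}\rightsquigarrow N_d(0,\Sigma) \tag{3.1}$$

*if and only if $\mathrm L[c_t]$ holds. If moreover $f\in C^{m+2}$ and $th_t^{2m+3}\to0$, the same equivalence holds with the centring $f^{(m)}(x_i)$ in (3.1).*

Since $c_t^2/t\to0$, condition $C_2$ implies $\mathrm L[c_t]$. So Van Zanten's theorem is a special case.

Suppose that $f^{(m)}(x_i)\ne0$ for some $i$. Then $\mathrm L[c_t]$ is equivalent to $\mathrm L[a_t]$, and (3.1) holds for *all* $h_t\to0$ precisely when $C_2$ holds. Indeed, if $J$ is unbounded, the choice $h_t^{2m-1}=\max\{t^{-1/2},1/J(t^{1/4})\}$ violates $\mathrm L[a_t]$.

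As an example, take $\sigma=1$ and $b(x)=-(1+\alpha)x/(2+2x^2)$ on $\mathbb R$, with $0<\alpha<2$. Then $f(x)\propto(1+x^2)^{-(1+\alpha)/2}$ and $J(u)\asymp u^{(2-\alpha)/\alpha}$ for large $u$, so $C_2$ fails. At a point where $f^{(m)}\neq0$, the limit (3.1) holds if and only if

$$h_t^{2m-1}\,t^{(2-\alpha)/(2+\alpha)}\to0 .$$

For the first derivative of the Cauchy density, the exact condition is thus $th_t^3\to0$.

The next theorem is the source of all our results. It needs no differentiability of $f$. We write $d_{TV}$ for the largest difference between the probabilities that two laws give to a Borel set.

**Theorem 3.2.** *Let $I=[x_-,x_+]\subset(l,r)$ with $x_-<x_+$. Normalize $S(x_-)=0$ and put $A=S(x_+)$. Define the random element $Z_t$ of $C[0,A]$ by*

$$Z_t(S(x))=\sqrt{\frac{tf_t(x)}{f(x)}}-\sqrt{\frac{tf_t(x_-)}{f(x_-)}},\qquad x\in I,$$

*and let $Z$ be a standard Brownian motion on $[0,A]$. Then for every $t>0$*

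$$d_{TV}(Z_t,Z)\le18\sqrt{A/t}+P(T_I>t/2). \tag{3.2}$$

*If $X_0$ is deterministic, then*

$$\lim_{t\to\infty}\sqrt t\;d_{TV}(Z_t,Z)=\sqrt{\frac A{8\pi}} . \tag{3.3}$$

For statistical use we introduce two studentized processes:

$$V_{t,h}=\frac{\sigma}{2\kappa}\sqrt{th^{2m-1}\hat f_{t,h}}\,\bigg(\frac{\hat f^{(m)}_{t,h}}{\hat f_{t,h}}-\frac{\bar f^{(m)}_h}{\bar f_h}\bigg),\qquad V^\circ_{t,h}=\frac{\sigma}{2\kappa}\sqrt{\frac{th^{2m-1}}{\hat f_{t,h}}}\,\Big(\hat f^{(m)}_{t,h}-\bar f^{(m)}_h\Big).$$

Both are set to zero where $\hat f_{t,h}\le0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.**

*(i) If $h_t\to0$ and $x_1,\dots,x_d$ are distinct, then $(V_{t,h_t}(x_i))_{i\le d}$ converges weakly to a standard normal vector.*

*(ii) Let $h_t\to0$, let $I_0\subset(l,r)$ be a compact interval of length $|I_0|>0$, and put $\beta_t=\sqrt{2\log(|I_0|/h_t)}$. For every $z\in\mathbb R$,*

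$$P\Big(\sup_{I_0}|V_{t,h_t}|\le\beta_t+\frac z{\beta_t}\Big)\to\exp\Big(-\frac{\|K^{(m)}\|_2}{\pi\kappa}\,e^{-z}\Big).$$

*The same holds for $V^\circ_{t,h_t}$ under $\mathrm L[a_t\beta_t]$, and in particular under $C_2$.*

*(iii) For every $x\in(l,r)$ there are constants $C,h_0>0$ and numbers $\varsigma_h=1+O(h)$, none depending on $t$ or on the law of $X_0$, such that for all $t>0$ and $h\le h_0$*

$$\sup_z\big|P\big(V_{t,h}(x)\le\varsigma_hz\big)-\Phi(z)\big|\le C\sqrt{h/t}+P(T_x>t/2).$$

*If $f$ and $\sigma$ are twice continuously differentiable, then $\varsigma_h=1+O(h^2)$.*

None of these statements puts a lower bound on the bandwidth.

Now let $\sigma$ be known and continuously differentiable, so that $b=\frac12\sigma^2f'/f+\sigma\sigma'$. Banon's estimator is

$$\hat b_{t,h}=\tfrac12\sigma^2\,\hat f^{(1)}_{t,h}/\hat f_{t,h}+\sigma\sigma' .$$

Van Zanten (2000, corollary 3.2) proved the first assertion below for stationary $X$, assuming $C_1$, $C_2$, $th_t\to\infty$ and $th_t^4\to0$.

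**Corollary 3.4.** *Let $f\in C^3$, $K\in C^1$ and $th_t^5\to0$. For distinct $x_1,\dots,x_d$, the variables $\sqrt{th_t}\,(\hat b_{t,h_t}(x_i)-b(x_i))$ converge jointly to independent centred normal variables with variances $\|K\|_2^2\,\sigma^2(x_i)/f(x_i)$. If also $th_t^5\log(1/h_t)\to0$, then, with $I_0$ and $\beta_t$ as above, the band*

$$\hat b_{t,h_t}(x)\pm\frac{\sigma(x)\|K\|_2}{\sqrt{th_t\hat f_{t,h_t}(x)}}\Big(\beta_t+\frac z{\beta_t}\Big),\qquad x\in I_0,$$

*contains $b$ on $I_0$ with probability tending to $\exp\big(-e^{-z}\|K'\|_2/(\pi\|K\|_2)\big)$.*

*Proof.* Put $\bar b_h=\frac12\sigma^2\bar f_h'/\bar f_h+\sigma\sigma'$. For $m=1$, wherever $\hat f_{t,h}>0$,

$$V_{t,h}=\frac{\sqrt{th\hat f_{t,h}}}{\sigma\|K\|_2}\,\big(\hat b_{t,h}-\bar b_h\big).$$

Uniformly on compact sets, $\bar b_h-b=O(h^2)$ by Taylor's formula, and $\hat f_{t,h_t}\to f$ in probability by (4.15) below. Replacing $\bar b_{h_t}$ by $b$ therefore changes $V_{t,h_t}$ by $O_P((th_t^5)^{1/2})$. This is $o_P(1)$ under the first bandwidth condition and $o_P(1/\beta_t)$ under the second. Apply parts (i) and (ii) of theorem 3.3. □

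## 4 Proof of the main theorems

There are four steps. In the first we compare the square root of local time with a Brownian motion placed at a random level, which proves theorem 3.2. In the second we determine when the fluctuations of that level are negligible. In the third we expand the estimators and obtain their limit laws. The fourth gives the Berry–Esseen bound.

### 4.1 Step one

Fix $I$, $S$ and $A$ as in theorem 3.2. The process $Y=S(X)$ is a recurrent time-changed Brownian motion. Let $\Lambda_t^y$ be its jointly continuous semimartingale local time, and let $\nu=\mu\circ S^{-1}$. Since $d\langle Y\rangle_t=(\sigma f)^{-2}(X_t)\,dt$, the occupation formula gives

$$\int_0^tg(Y_u)\,du=\int g(y)\Lambda_t^y\,\nu(dy),\qquad \Lambda_t^{S(x)}=\frac{tf_t(x)}{f(x)} .$$

Put $R_t=(\sqrt{\Lambda_t^y})_{0\le y\le A}$, so that $Z_t=R_t-R_t(0)$. Let $\tau_u^y=\inf\{t:\Lambda_t^y>u\}$. We use three classical facts, for which see Revuz and Yor (1999, chapters XI and XII).

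**(a) Ray–Knight theorems.** Let $Y_0=y_0$. The field $\Lambda^{\cdot}_{\tau_u^y}$, read from $y$ to the left and to the right, forms two independent Markov processes started at $u$. They evolve as squared Bessel processes, of dimension 2 between $y$ and $y_0$ and of dimension 0 elsewhere. This follows by adding the fields accumulated before and after the first visit to $y$.

**(b) Girsanov's formula.** On strictly positive paths $\varphi$ over $[0,a]$, Bessel processes of dimension 2 and 0 have, respectively, the densities

$$\Big(\frac{\varphi(a)}{\varphi(0)}\Big)^{1/2}\exp\Big(\frac18\int_0^a\varphi^{-2}\Big),\qquad\Big(\frac{\varphi(a)}{\varphi(0)}\Big)^{-1/2}\exp\Big(-\frac38\int_0^a\varphi^{-2}\Big)$$

with respect to Brownian motion with the same starting point.

**(c) Excursions.** The durations of the excursions of $Y$ above $A$, indexed by $\Lambda^A$, are the jumps of a driftless subordinator $U_+$. Write $Ee^{-\lambda U_+(u)}=e^{-u\psi_+(\lambda)}$. By (a), $U_+(u)$ is distributed as $\int_A^\infty Q(y-A)\,\nu(dy)$, where $Q$ is a squared Bessel process of dimension 0 started at $u$. In particular $EU_+(u)=u\,\nu(A,\infty)$. The excursions below 0 define $U_-$ and $\psi_-$ in the same way.

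From now on $U_-$ and $U_+$ denote copies of these subordinators, chosen so that $U_-$, $U_+$, $Z$ and $X$ are independent. For $v\ge v_*:=-\min Z$ define

$$\Gamma(v)=\int_0^A(v+Z(y))^2\,\nu(dy)+U_-(v^2)+U_+\big((v+Z(A))^2\big), \tag{4.1}$$

and let $\rho_t=\inf\{v\ge v_*:\Gamma(v)>t\}$. The function $\Gamma$ increases strictly to infinity, so $\rho_t$ is finite and continuous in $t$. This construction does not involve the starting point of $Y$.

**Theorem 4.1.** *Let $Y_0=y_0\in[0,A]$. For strictly positive $\varphi\in C[0,A]$ put*

$$w(\varphi)=\frac{\varphi(y_0)}{\sqrt{\varphi(0)\varphi(A)}}\exp\Big(-\frac38\int_0^A\varphi^{-2}\Big),$$

*and put $w(\varphi)=0$ for all other $\varphi$. Then for every $t>0$ and every Borel function $\Psi\ge0$ on $C[0,A]$,*

$$E\,\Psi(R_t)\ge E\,(\Psi w)(\rho_t+Z). \tag{4.2}$$

*Proof.* Suppose first that $\Psi$ is bounded and continuous, and vanishes unless $\varepsilon\le\varphi\le1/\varepsilon$, for some $\varepsilon>0$. For $\lambda>0$ and $y\in[0,A]$ set

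$$w_y(\varphi)=w(\varphi)\exp\Big(\frac12\Big|\int_{y_0}^y\varphi^{-2}\Big|\Big),$$

$$e_\lambda(\varphi)=\exp\Big(-\lambda\int_0^A\varphi^2\,d\nu-\psi_-(\lambda)\varphi(0)^2-\psi_+(\lambda)\varphi(A)^2\Big),$$

$$\nu_\lambda=\nu|_{[0,A]}+\frac{\psi_-(\lambda)}\lambda\,\delta_0+\frac{\psi_+(\lambda)}\lambda\,\delta_A .$$

We compute two Laplace transforms in $t$ and find them equal.

*The diffusion.* We claim that

$$E\int_0^\infty e^{-\lambda t}\Psi(R_t)\,dt=\int\nu_\lambda(dy)\int_0^\infty E\big[e^{-\lambda\tau_u^y}\Psi(R_{\tau_u^y})\big]\,du. \tag{4.3}$$

By the occupation formula, the times at which $Y_t\in[0,A]$ give the part $\nu|_{[0,A]}$ of $\nu_\lambda$. During an excursion above $A$ the field $R_t$ is constant. An excursion that starts at time $g$ and has duration $z$ thus contributes $e^{-\lambda g}\Psi(R_g)(1-e^{-\lambda z})/\lambda$. The compensation formula turns the sum of these terms into the atom at $A$. The atom at 0 arises likewise, and (4.3) follows.

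We have $\tau_u^y=\int\Lambda^z_{\tau_u^y}\,\nu(dz)$, and the dimension in (a) is 0 outside $[0,A]$. So (a) and (c) give

$$E\big[e^{-\lambda\tau_u^y}\mid R_{\tau_u^y}\big]=e_\lambda(R_{\tau_u^y}).$$

By (a) and (b), the law of $R_{\tau_u^y}$ on strictly positive paths has density $w_y$ with respect to the law of $\sqrt u+Z-Z(y)$. Indeed, if $y_0\le y$, the intervals $[y_0,y]$, $[0,y_0]$ and $[y,A]$ contribute the factors

$$\Big(\frac{\varphi(y_0)}{\varphi(y)}\Big)^{1/2}\Big(\frac{\varphi(y_0)}{\varphi(0)}\Big)^{1/2}\Big(\frac{\varphi(y)}{\varphi(A)}\Big)^{1/2}=\frac{\varphi(y_0)}{\sqrt{\varphi(0)\varphi(A)}},$$

and the exponentials combine as stated because $\frac18=-\frac38+\frac12$. The case $y<y_0$ is symmetric. After the substitution $\sqrt u=v+Z(y)$, expression (4.3) becomes

$$E\int_{v_*}^\infty(\Psi e_\lambda)(v+Z)\int2\big(v+Z(y)\big)\,w_y(v+Z)\,\nu_\lambda(dy)\,dv. \tag{4.4}$$

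*The shifted Brownian motion.* Almost surely, the last two terms of (4.1) have no common jump. Write $\varphi=\rho_t+Z$. Put $\Xi_t=0$ if $\rho_t=v_*$, and otherwise

$$\Xi_t=\begin{cases}w_0(\varphi)&\text{if the term with }U_-\text{ jumps at }\rho_t,\\ w_A(\varphi)&\text{if the term with }U_+\text{ jumps at }\rho_t,\\ \int_0^Aw_y(\varphi)\varphi(y)\,\nu(dy)\Big/\int_0^A\varphi\,d\nu&\text{if }\Gamma\text{ is continuous at }\rho_t.\end{cases}$$

In every case $\Xi_t\ge w(\rho_t+Z)$.

The continuous part of $d\Gamma$ is $2\int_0^A(v+Z)\,d\nu\,dv$. Changing variables from $t$ to $v=\rho_t$, we find that $\int_0^\infty e^{-\lambda t}\Psi(\rho_t+Z)\,\Xi_t\,dt$ equals

$$\begin{aligned}&\int_{v_*}^\infty e^{-\lambda\Gamma(v)}\Psi(v+Z)\int_0^A2\big(v+Z(y)\big)w_y(v+Z)\,\nu(dy)\,dv\\&\qquad+\sum_{v>v_*}e^{-\lambda\Gamma(v-)}\,\frac{1-e^{-\lambda(\Gamma(v)-\Gamma(v-))}}{\lambda}\,(\Psi w_{y(v)})(v+Z).\end{aligned}$$

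Here the sum runs over the jumps, and $y(v)$ is 0 or $A$ according to the type of the jump.

Given $Z$, the jumps of the two types form independent Poisson processes. Their intensities are $2v\,dv$ and $2(v+Z(A))\,dv$ times the Lévy measures of $U_-$ and $U_+$. Also $E[e^{-\lambda\Gamma(v)}\mid Z]=e_\lambda(v+Z)$. By the compensation formula, the expectation of the last display is again (4.4).

*Conclusion.* By uniqueness of Laplace transforms, $E\Psi(R_t)=E[\Psi(\rho_t+Z)\Xi_t]$ for almost every $t$. So (4.2) holds for almost every $t$. Both sides of (4.2) are continuous in $t$, so it holds for every $t$.

By monotone approximation and regularity of finite measures, the inequality extends to Borel functions vanishing outside the open set $\{\varepsilon<\varphi<1/\varepsilon\}$. Let $\varepsilon\downarrow0$. Paths that are not strictly positive contribute nothing to the right side of (4.2), which completes the proof. □

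We next compare $\rho_t$ with a level that is independent of $Z$. Put

$$\gamma(u)=u\,\nu[0,A]+U_-(u)+U_+(u),\qquad \ell_t=\inf\{u:\gamma(u)>t\},\qquad M=\max|Z| .$$

The subordinator $\gamma$ has mean $E\gamma(u)=u$ and drift $\nu[0,A]$. Markov's inequality, the law of large numbers and the positive drift give

$$P(\ell_t<u)\le\frac ut,\qquad \frac{\ell_t}t\to1\ \text{ a.s.},\qquad 0\le\ell_t-\ell_{t'}\le\frac{t-t'}{\nu[0,A]}\quad(t'\le t). \tag{4.5}$$

By the first bound, $E\sqrt{t/\ell_t}\le2$, and the variables $\sqrt{t/\ell_t}$ are bounded in $L^{3/2}$. From $\gamma(((v-M)^+)^2)\le\Gamma(v)\le\gamma((v+M)^2)$ we get

$$|\rho_t-\sqrt{\ell_t}|\le M. \tag{4.6}$$

**Lemma 4.2.** *Let the law of $X_0$ be arbitrary, and put $t'=\max(t-T_I,t/2)$. Then*

$$d_{TV}(R_t,\rho_{t'}+Z)\le18\sqrt{A/t}+P(T_I>t/2).$$

*Proof.* First let $Y_0=y_0\in[0,A]$. Applying (4.2) to indicators shows that

$$d_{TV}(R_t,\rho_t+Z)\le E\big(1-w(\rho_t+Z)\big)^+. \tag{4.7}$$

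If $\sqrt{\ell_t}\ge4M$, then by (4.6) the path $\rho_t+Z$ is at least $\sqrt{\ell_t}/2$. Its oscillation is at most $2M$. Hence $-\log w(\rho_t+Z)\le4M/\sqrt{\ell_t}+3A/(2\ell_t)$. Since $1-w\le\min(1,-\log w)$, we obtain

$$\big(1-w(\rho_t+Z)\big)^+\le\frac{4M+\sqrt{3A/2}}{\sqrt{\ell_t}}. \tag{4.8}$$

This bound is trivial if $\sqrt{\ell_t}<4M$. The variable $M$ is independent of $\ell_t$, and $EM=\sqrt{\pi A/2}$. So the right side of (4.7) is at most $12.5\sqrt{A/t}$.

In general, no local time accumulates on $I$ before $T_I$. On $\{T_I\le t/2\}$, apply the strong Markov property at $T_I$ and the preceding bound at time $t-T_I$. Since $12.5\sqrt2<18$, the lemma follows. □

*Proof of theorem 3.2.* Subtracting the value at 0 from both paths in lemma 4.2 gives (3.2).

For (3.3), first let $Y_0=y_0\in[0,A]$. Define $N(\varphi)=\varphi(y_0)-\frac12(\varphi(0)+\varphi(A))$. This functional is unchanged when a constant is added to $\varphi$, and $N(Z)$ is centred normal with variance $A/4$. Since $\rho_t/\sqrt t\to1$,

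$$\sqrt t\,\big(w(\rho_t+Z)-1\big)\to N(Z)\quad\text{a.s.}$$

By (4.8), the negative parts of these variables are uniformly integrable. So (4.7) gives

$$\limsup\sqrt t\,d_{TV}(Z_t,Z)\le E\,N(Z)^-=\sqrt{A/(8\pi)} .$$

In the other direction, (4.2) gives

$$P(N(Z_t)>0)-P(N(Z)>0)\ge E\big[(w(\rho_t+Z)-1)\,1\{N(Z)>0\}\big].$$

By Fatou's lemma, $\sqrt t$ times the right side has lower limit at least $E\,N(Z)^+=\sqrt{A/(8\pi)}$.

If $X_0$ is a fixed point outside $I$, then $X_{T_I}$ is a fixed endpoint of $I$, and $P(T_I>\varepsilon t)=O(1/t)$ for every $\varepsilon\in(0,1)$. Condition on $T_I$ on the event $\{T_I\le\varepsilon t\}$. The upper bound carries over with a factor $(1-\varepsilon)^{-1/2}$. The lower bound carries over because the set $\{N>0\}$ does not depend on time. Let $\varepsilon\downarrow0$. □

### 4.2 Step two

Put $\theta_t=\ell_t/t$. This variable is independent of $Z$ and tends to 1.

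**Lemma 4.3.** *Let $c_t\ge0$ and $c_t^2/t\to0$. Then $c_t(\theta_t-1)\to0$ in probability if and only if $\mathrm L[c_t]$ holds.*

*Proof.* Along sequences on which $c_t$ is bounded, both statements hold. By passing to subsequences we may therefore assume that $c_t\to\infty$. Put $\lambda=c_t/t$, so that $1/\lambda\to\infty$ and $1/\lambda=o(t)$.

Let $\xi_t=\lambda(\gamma(t)-t)$. For every real $\varepsilon$, the law of large numbers for the increments of $\gamma$ gives

$$\lambda\big(\gamma(t+\varepsilon/\lambda)-t\big)=\xi_t+\varepsilon+o_P(1).$$

We also have $\{\ell_t<u\}\subset\{\gamma(u)>t\}\subset\{\ell_t\le u\}$. Hence $c_t(\theta_t-1)=\lambda(\ell_t-t)$ tends to zero in probability if and only if $\xi_t$ does.

Let $\Pi$ be the Lévy measure of $\gamma$. The variable $\xi_t$ is infinitely divisible, centred, and has no Gaussian part. By the convergence criterion for such laws (Kallenberg (2002, chapter 15)), it tends to zero if and only if

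$$t\int\min\{(\lambda z)^2,1\}\,\Pi(dz)\to0\qquad\text{and}\qquad t\int_{\{\lambda z>1\}}\lambda z\,\Pi(dz)\to0 .$$

The second expression is, up to sign, the drift for truncation at 1. Since $e^{-u}-1+u\asymp\min(u^2,u)$ for $u>0$, the two conditions together say that $t(\Delta_++\Delta_-)\to0$, where

$$\Delta_+=\lambda\nu(A,\infty)-\psi_+(\lambda)\ge0,\qquad\Delta_-=\lambda\nu(-\infty,0)-\psi_-(\lambda)\ge0 .$$

We now estimate $\Delta_+$ in terms of $H(y)=\nu(y,\infty)$. With $Q$ as in (c), define $p(y)\geq 0$ for $y\ge A$ by

$$E\exp\Big(-\lambda\int_y^\infty Q(z-y)\,\nu(dz)\Big)=e^{-up(y)} .$$

Then $p(A)=\psi_+(\lambda)$, and

$$p(y)+2\int_y^\infty p(z)^2\,dz=\lambda H(y). \tag{4.9}$$

To see this, replace $\nu$ by its restriction $\nu_n$ to $[A,n]$. The formula of Pitman and Yor (see Revuz and Yor (1999, theorem XI.1.7)) states that the corresponding exponent is $p_n=-\phi'/(2\phi)$, where $\phi$ is the positive nonincreasing solution of $\phi''=2\lambda\phi\,\nu_n$ with $\phi(A)=1$. Thus $dp_n=2p_n^2\,dy-\lambda\,d\nu_n$, and $p_n=0$ on $[n,\infty)$. Integrating and using $p_n\uparrow p$ gives (4.9).

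By (4.9) we have $\Delta_+=2\int_A^\infty p^2$ and $\lambda H-\Delta_+\le p\le\lambda H$. Therefore, for every $y\ge A$,

$$2\int_A^\infty\big((\lambda H-\Delta_+)^+\big)^2\le\Delta_+\le2\lambda^2\int_A^yH^2+\lambda H(y). \tag{4.10}$$

Write

$$j_t(\varepsilon)=\frac{c_t^2}t\int_A^\infty H(y)^2\,1\{c_tH(y)>\varepsilon\}\,dy .$$

If $t\Delta_+\to0$, then eventually $\Delta_+\le\varepsilon/(2t)$, and the left inequality of (4.10) gives $j_t(\varepsilon)\le2t\Delta_+$. Conversely, for large $t$ we can choose $y\ge A$ with $c_tH(y)=\varepsilon$. The right inequality then gives $t\Delta_+\le2j_t(\varepsilon)+\varepsilon$. So $t\Delta_+\to0$ if and only if $j_t(\varepsilon)\to0$ for all $\varepsilon>0$. The same argument applies to $\Delta_-$.

Finally, $J(u)=\int F^2(1-F)^2\,1\{uF(1-F)>1\}\,dS$. To the right of $I$, the function $F(1-F)$ lies between two positive multiples of $1-F=H\circ S$. To the left of $I$, it lies between two positive multiples of $F$. The interval $I$ contributes at most $Ac_t^2/t\to0$ to $\mathrm L[c_t]$. Hence the two one-sided conditions together are equivalent to $\mathrm L[c_t]$. □

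### 4.3 Step three

Let $I_0$ be the interval of theorem 3.3(ii), or any compact interval containing $x_1,\dots,x_d$. Choose $I$ with $I_0$ in its interior, and write $h=h_t$. For large $t$, the estimators

$$\hat f^{(k)}_{t,h}(x)=h^{-k}\int K^{(k)}(v)f_t(x-hv)\,dv,\qquad x\in I_0,\quad k\in\{0,m\},$$

are functionals of $R_t$. The bound of lemma 4.2 tends to zero. So convergence in law, or its failure, is unaffected if we compute these estimators from

$$f_t(y)=\frac{f(y)\eta(y)^2}{t},\qquad\eta=\rho_{t'}+\zeta,\qquad\zeta=Z\circ S . \tag{4.11}$$

We do so without changing the notation.

We can write $\zeta(y)=\int_{x_-}^yq\,dB$, where $B$ is a Brownian motion on $I$ determined by $Z$, and $q=(\sigma^2f)^{-1/2}=\sqrt{Ds}$ is continuously differentiable. Define

$$G_h(x)=\frac1{\kappa\sqrt h}\int K^{(m)}(v)B(x-hv)\,dv=\frac1{\kappa\sqrt h}\int K^{(m-1)}\Big(\frac{x-y}h\Big)\,dB(y).$$

This is a stationary Gaussian process with unit variance, independent of $\theta_t$. Its values at points more than $2h$ apart are independent.

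Put $\vartheta=\eta^2/t$. By (4.5), (4.6) and $t-t'\le T_I$, the function $\eta$ is positive with probability tending to one, and

$$\sup_I|\vartheta-\theta_t|=O_P(t^{-1/2}). \tag{4.12}$$

**Lemma 4.4.** *Uniformly on $I_0$, we have $G_h=O_P(\sqrt{\log(1/h)})$ and*

$$a_t\big(\hat f^{(m)}_{t,h}-\vartheta\bar f^{(m)}_h\big)=\frac{2\kappa\sqrt{\vartheta f}}{\sigma}\,G_h+O_P(h^{1/3}), \tag{4.13}$$

$$\sqrt t\,\big(\hat f_{t,h}-\vartheta\bar f_h\big)=O_P(h^{1/3}). \tag{4.14}$$

*Proof.* Let $\omega$ be the modulus of continuity of $B$ on $I$ at distance $h$. By Lévy's theorem, $\omega=O_P(\sqrt{h\log(1/h)})$. Since $\int K^{(m)}=0$, we have $G_h=O(\omega/\sqrt h)$, which is the first assertion.

Put $\delta(v)=\zeta(x-hv)-\zeta(x)$. Expanding the square in (4.11) gives the identity

$$\hat f^{(k)}_{t,h}(x)-\vartheta(x)\bar f^{(k)}_h(x)=\frac1{th^k}\int K^{(k)}(v)f(x-hv)\big(2\eta(x)\delta(v)+\delta(v)^2\big)\,dv .$$

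Integration by parts shows that $\delta(v)=q(x)(B(x-hv)-B(x))+O(h\omega)$. In particular $\delta=O(\omega)$. For $k=0$ the right side of the identity is therefore $O_P(\omega/\sqrt t)$, which proves (4.14).

Since $f$ is Lipschitz on $I$ and $fq=\sqrt f/\sigma$, we also have

$$f(x-hv)\delta(v)=\frac{\sqrt{f(x)}}{\sigma(x)}\big(B(x-hv)-B(x)\big)+O(h\omega).$$

Insert this for $k=m$ and multiply by $a_t$. We obtain (4.13) with the remainder $O_P(\sqrt h\,\omega+\omega^2/\sqrt{th})=O_P(h^{1/3})$. □

*Proof of theorem 3.1.* Since $a_t/\sqrt t\to0$ and $\bar f_h^{(m)}$ is bounded on $I_0$, relations (4.12) and (4.13) give

$$a_t\big(\hat f^{(m)}_{t,h}(x_i)-\bar f^{(m)}_h(x_i)\big)=\sqrt{\Sigma_i}\,G_h(x_i)+a_t\bar f^{(m)}_h(x_i)(\theta_t-1)+o_P(1).$$

For large $t$, the vector of first terms on the right has exactly the law $N_d(0,\Sigma)$. It is independent of the vector of second terms.

The Gaussian characteristic function has no zeros. So (3.1) holds if and only if the characteristic function of the second vector tends to 1, that is, if and only if $c_t(\theta_t-1)\to0$ in probability. By lemma 4.3, this is condition $\mathrm L[c_t]$.

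If $f\in C^{m+2}$, the symmetry of $K$ gives $\bar f_h^{(m)}-f^{(m)}=O(h^2)$. Since $a_th^2=(th^{2m+3})^{1/2}$, the last assertion follows. □

*Proof of theorem 3.3(i) and (ii).* By (4.14) and $\bar f_h=f+O(h)$, uniformly on $I_0$,

$$\hat f_{t,h}=\vartheta f\,\big(1+O_P(h^{1/3})\big)=f+o_P(1). \tag{4.15}$$

Combine this with lemma 4.4, relation (4.12) and $a_t\le\sqrt{th}$. We find

$$\sup_{I_0}|V_{t,h}-G_h|=O_P(h^{1/4}),\qquad\sup_{I_0}|V^\circ_{t,h}-G_h|=O_P(h^{1/4})+O_P(1)\,a_t|\theta_t-1| .$$

The first relation proves (i). The first error is always $o_P(1/\beta_t)$. Because $a_t^2\beta_t^2/t\to0$, lemma 4.3 shows that the second error is $o_P(1/\beta_t)$ under $\mathrm L[a_t\beta_t]$. For the same reason, $C_2$ implies that condition.

It remains to treat $G_h$. We use the following classical theorem (Bickel and Rosenblatt (1973); Leadbetter, Lindgren and Rootzén (1983, chapters 8 and 11)). Let $\xi$ be a continuous, centred, stationary Gaussian process whose covariance has compact support and equals $1-\lambda_2u^2/2+o(u^2)$ near zero. Then, with $\beta=\sqrt{2\log n}$ and real $n\to\infty$,

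$$P\Big(\sup_{[0,n]}|\xi|\le\beta+z/\beta\Big)\to\exp\big(-\pi^{-1}\sqrt{\lambda_2}\,e^{-z}\big).$$

The process $u\mapsto G_h(hu)$ has covariance $\kappa^{-2}\int K^{(m-1)}(v)K^{(m-1)}(v+u)\,dv$. It satisfies these conditions with $\lambda_2=\|K^{(m)}\|_2^2/\kappa^2$. Taking $n=|I_0|/h$ proves (ii). □

### 4.4 Step four

*Proof of theorem 3.3(iii).* We now apply lemma 4.2 to the shrinking interval $I=[x-h,x+h]$. Constants below do not depend on $t$, on $h\le h_0$, or on the initial law. We have $A\le Ch$ and $T_I\le T_x$. The substitution (4.11) therefore changes probabilities by at most $C\sqrt{h/t}+P(T_x>t/2)$. It suffices to prove the bound $C\sqrt{h/t}$ after this substitution, and we may assume that $h\le t$.

Put

$$g(v)=\bigg[K^{(m)}(v)-K(v)\,\frac{\int K^{(m)}(u)f(x-hu)\,du}{\int K(u)f(x-hu)\,du}\bigg]f(x-hv),\qquad\bar g(v)=\int_{-1}^vg(u)\,du .$$

Then $\int g=0$ and $g=f(x)K^{(m)}+O(h)$. Whenever $\hat f_{t,h}(x)>0$,

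$$V_{t,h}(x)=\frac{\sigma(x)}{2\kappa\sqrt h}\;\frac{\int g(v)\,\eta(x-hv)^2\,dv}{\big(\int K(v)f(x-hv)\,\eta(x-hv)^2\,dv\big)^{1/2}} . \tag{4.16}$$

Define $\varsigma_h>0$ and a standard normal variable $\chi$ by

$$\varsigma_h\chi=\frac{\sigma(x)}{\kappa\sqrt{h\bar f_h(x)}}\int g(v)\zeta(x-hv)\,dv .$$

Integration by parts gives

$$\varsigma_h^2=\frac{\sigma^2(x)}{\kappa^2\bar f_h(x)}\int\bar g(v)^2q(x-hv)^2\,dv=1+O(h).$$

This expression is also defined for small $h\le0$. By the symmetry of $K$ and the substitution $v\mapsto-v$, it is even in $h$. If $f,\sigma\in C^2$, it is twice continuously differentiable in $h$, and hence equals $1+O(h^2)$.

Write $\rho=\rho_{t'}$ and $\ell=\ell_{t/2}\le\ell_{t'}$. Let $\Omega_0=\{\sqrt\ell\ge C_0M\}$, where $C_0$ is a large constant. By (4.5) and independence,

$$P(\Omega_0^c)\le2C_0^2\,EM^2/t\le Ch/t .$$

On $\Omega_0$, relation (4.6) gives $\rho\ge\sqrt\ell/2$. The integral in the numerator of (4.16) equals $2\rho\int g(v)\zeta(x-hv)\,dv+O(M^2)$. The integral in the denominator equals $\rho^2\bar f_h(x)(1+O(M/\rho))$, which is at least $\rho^2\bar f_h(x)/2$ if $C_0$ is large enough. Consequently

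$$\big|V_{t,h}(x)/\varsigma_h-\chi\big|\le\frac{CM^2}{\sqrt{h\ell}}\qquad\text{on }\Omega_0 . \tag{4.17}$$

To separate this error from $\chi$, put $Z^\perp(y)=Z(y)-\chi\,E[\chi Z(y)]$ and $M^\perp=\max|Z^\perp|$. Then $\chi$, $M^\perp$ and $\ell$ are independent, and $|M-M^\perp|\le\sqrt A\,|\chi|$. So the right side of (4.17) is at most $\epsilon(1+\chi^2)$, where

$$\epsilon=C\,\frac{(M^\perp)^2+A}{\sqrt{h\ell}}$$

is independent of $\chi$. By (4.5), $E\epsilon\le C\sqrt{h/t}$.

For a constant $e>0$ we have, uniformly in $z$,

$$P\big(|\chi-z|\le e(1+\chi^2)\big)\le Ce .$$

Indeed, the part of this event on which $|\chi-z|>1$ has probability at most $2e$, by Markov's inequality. On the remaining part $|\chi-z|\le3e(1+z^2)$, and the normal density on $[z-1,z+1]$ is at most $C/(1+z^2)$.

Conditioning on $\epsilon$, we conclude that for every $z$

$$\big|P(V_{t,h}(x)\le\varsigma_hz)-\Phi(z)\big|\le P(\Omega_0^c)+P\big(|\chi-z|\le\epsilon(1+\chi^2)\big)\le C\sqrt{h/t}. \qquad\square$$
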